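# Minimax rates for post-selection inference in high-dimensional regression with symmetric errors that are both heavy-tailed and heteroscedastic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the minimax length of a confidence interval for one coefficient in a sparse linear model with $n$ observations and $d$ sub-Gaussian, well-conditioned covariates. Given the covariates, the error is symmetric and has a bounded moment of order $p\in(0,2]$. Its law may otherwise depend on them arbitrarily. The coefficient vector has sparsity $s$, and the relevant row of the precision matrix has sparsity $s_1$. When $s\log d/n$ is small and $s\le d^{1/2-\iota}$ for a fixed $\iota>0$, we obtain the rate as an explicit function of $(n,d,s,s_1,p)$, with no logarithmic gap. Under a first moment it follows six different power laws, four of which are absent under finite variance. The rate is attained by a corrected one-step Huber estimator that uses $s$, $s_1$ and $p$. One step of this estimator is not a polynomial-time computation.

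*Keywords:* Confidence interval; Heteroscedasticity; Huber loss; Minimax rate; Post-selection inference

## 1. Introduction

Debiasing is now a standard route to confidence intervals in high-dimensional regression (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Its limits are well understood for Gaussian errors. Cai and Guo (2017) show that the minimax length for one coefficient is $n^{-1/2}+s\log d/n$ for an unknown design, and $n^{-1/2}$ when the design covariance is known. For Gaussian designs, Javanmard and Montanari (2018), Bellec and Zhang (2022) and Bradic et al. (2022) show that sparsity of the precision matrix can replace sparsity of the coefficients. The benchmark emerging from this work is $n^{-1/2}+\min(s,s_1)\log d/n$. Xie and Huang (2026) treat general linear functionals.

Robust versions are studied by Janková and van de Geer (2016), Loh (2018) and Han et al. (2022). The last of these combines a Huber score with an unweighted least squares projection and needs only a first moment. It allows symmetric errors with different laws for different observations, provided that $(s_1^2s+s^2s_1)\log^2(d+1)=o(n)$. These errors are independent of the covariates. Independence is also assumed by Bellec et al. (2022), who debias Huber-type estimators for known Gaussian designs with $d$ proportional to $n$.

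Errors that depend on the covariates are handled by Belloni et al. (2019) for quantile regression, through an approximately sparse density-weighted projection. They are also treated by Voltarelli and Oliveira (2026) for the lasso, with more than two moments, and by Zhou et al. (2026) for dense Huber regression, with finite variance. Sun et al. (2020) give optimal estimation rates for heavy-tailed errors that are centered but not symmetric.

In this article we ask what the least squares projection of Han et al. (2022), and its sparsity $s_1$, are worth when symmetric heavy-tailed errors depend on the covariates. Symmetry keeps the Huber score unbiased, but the Huber Hessian is no longer proportional to the design covariance. Put

$$\eta=\sqrt{s\log d/n},\qquad \eta_*=\sqrt{\min(s,s_1)\log d/n}.$$

We assume a well-conditioned sub-Gaussian design, a bounded conditional $p$th moment, small $\eta$ and $s\le d^{1/2-\iota}$. We prove that the minimax length is then of order

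$$R=\rho(n^{-1/2})+\eta_*\,\rho(\eta_*),\qquad 
\rho(\zeta)=\begin{cases}\zeta, & \zeta\ge\eta^2,\\ \zeta^{p/2}\eta^{2-p}, & \eta^{2+2/p}\le\zeta\le\eta^2,\\ \zeta^{2p/(2+p)}\eta^{(2-p)/(2+p)}, & \zeta\le\eta^{2+2/p}.\end{cases}\tag{1}$$

The first term is the rate when the projection is known, and the second is the cost of estimating it. For $p=2$, (1) is the Gaussian benchmark. For $p=1$ and $s\log d\asymp n$, it equals $n^{-1/3}+\{\min(s,s_1)\log d/n\}^{5/6}$. To our knowledge, neither bound in (1) was previously known for $p<2$.

The upper bound uses an approximate inverse Hessian, as in Javanmard and Montanari (2014). We build it by iterating over fresh subsamples, in the manner of the golfing scheme of Gross (2011). The lower bound uses the sparse-mixture method of Ren et al. (2015) and Cai and Guo (2017), together with a new family of symmetric error laws that conceals a regression coefficient. Robins and Ritov (1997) showed, in a different setting, that an unrestricted nuisance function can rule out uniform gains in precision.

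Section 2 constructs the estimator and bounds its error. Section 3 gives the matching lower bound, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. Heteroscedastic linear model

### 2.1. Model and estimation method

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where

$$Y=\mu^*+X^\top\beta^*+\epsilon$$

and $\epsilon$ is symmetric about zero given $X$. The target is $\beta_1^*$. Write $Z=(1,X^\top)^\top$, $\theta^*=(\mu^*,\beta^{*\top})^\top$ and $S=E(ZZ^\top)$. Let $e_1$ be the unit vector with $e_1^\top\theta^*=\beta_1^*$, and put $a^*=S^{-1}e_1$. Then $Z^\top a^*$ is proportional to the least squares residual of $X_1$ on the other regressors. The bounds $s,s_1,p,M$ in Section 2.2 are treated as known.

For $n^{-1/2}\le\zeta\le\eta$, define

$$\tau(\zeta)=\max\Big[1,\ \min\big\{\eta^2/\zeta,\ (\eta/\zeta)^{2/(2+p)}\big\}\Big],$$

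so that $\rho(\zeta)=\zeta\,\tau(\zeta)^{1-p/2}$. Put $\bar\tau=2^{1/p}\tau(\zeta)$, and let $\psi=\psi_\zeta$ be the average of the Huber scores with thresholds in $[\bar\tau,2\bar\tau]$. Thus $\psi$ is odd and

$$\psi'(x)=\min\{1,(2-|x|/\bar\tau)_+\}.$$

For an initial estimator $\theta^{init}$, write $\Delta=\theta^{init}-\theta^*$, $r=Y-Z^\top\theta^{init}$ and $H=E\{ZZ^\top\psi'(r)\}$, with $\theta^{init}$ held fixed. A one-step correction in direction $m$ has mean close to $-m^\top H\Delta$. If $\epsilon$ is independent of $X$, then $H$ is nearly a multiple of $S$, and a multiple of $a^*$ is the right direction. In our model $H^{-1}e_1$ may be dense even when $a^*$ is sparse. Raising the threshold moves $H$ toward $S$ but inflates the variance, and $\tau(\zeta)$ balances the two effects.

Let $\|x\|_{(q)}$ be the Euclidean norm of the $q$ largest entries of $x$ in absolute value. Put $\eta_q=\sqrt{q\log d/n}$ and

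$$\Pi_q(h;\lambda)=\operatorname{argmin}\{\|u\|_2:\|u-h\|_{(q)}\le\lambda\}.$$

Let $\mathcal N_q$ be a union of $1/2$-nets of the unit spheres of all $q$-dimensional coordinate subspaces. It can be chosen with $|\mathcal N_q|\le\{5(d+1)\}^q\le d^{3q}$.

Split the sample into parts $I_1,\dots,I_5$ of size $\lfloor n/5\rfloor$. Within each of $I_2,I_3,I_4$, take disjoint blocks $B_0,\dots,B_L$, where $L=\lceil\log^2n\rceil$ and $|B_\ell|=\lfloor n/\{10(\ell+1)^2\}\rfloor$. The average over a set $I$ is denoted by $\mathbb P_I$. The constants $K_0,K_1,K_2$ are chosen large, in that order, depending only on $M$ and $p$. An infeasible program returns zero.

**Step 1 (initial estimators).** Put $\lambda_0=K_0\sqrt{\log d/n}$, and let $l$ be the Huber loss with threshold $2^{1+1/p}$. Let $\theta^{init}$ minimize $\mathbb P_{I_1}l(Y-Z^\top\theta)+\lambda_0\|\beta\|_1$. If $s_1<s$, let $\widehat a$ minimize $\|a\|_1$ subject to $\|\mathbb P_{I_1}ZZ^\top a-e_1\|_\infty\le\lambda_0$, as in Cai et al. (2011).

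**Step 2 (approximate inverse).** Given a vector $u$ and a weight $\omega\in\{1,\psi'(r)\}$, put $u_1=u$ and

$$u_\ell=\Pi_q\big(u_{\ell-1}-M^{-1}\mathbb P_{B_\ell}\omega ZZ^\top u_{\ell-1};\ K_1\ell^3\eta_q\|u_{\ell-1}\|_2\big),\qquad \ell=2,\dots,L.$$

Define $J_q(u;\omega)=M^{-1}\sum_{\ell=1}^Lu_\ell$.

**Step 3 (one-step estimator of $v^\top S\Delta$).** Given $v$ and $\zeta$, put $w=\tau(\zeta)^{-p}$ and

$$u=\Pi_s\big(\mathbb P_{B_1}\{1-\psi'(r)\}ZZ^\top v;\ K_1\eta(\sqrt w+\eta)\|v\|_2\big),$$

$$m=v+J_s(u;\psi'(r)),\qquad T_\zeta(v)=-\mathbb P_{B_0}(Z^\top m)\psi(r).$$

**Step 4 (final estimator).** Suppose that $s_1<s$. Compute $T_{n^{-1/2}}(\widehat a)$ on $I_2$, and compute $T_{\eta_*}(v)$ for all $v\in\mathcal N_{s_1}$ on $I_3$. Let $\widehat u$ minimize $\|u\|_2$ subject to

$$\max_{v\in\mathcal N_{s_1}}|v^\top u-T_{\eta_*}(v)|\le K_2\,\rho(\eta_*).\tag{2}$$

Compute $\widehat b=J_{s_1}(\widehat u;1)$ on $I_4$, and set

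$$\widehat\beta_1=\beta_1^{init}-T_{n^{-1/2}}(\widehat a)-\big\{e_1^\top\widehat b-\mathbb P_{I_5}(Z^\top\widehat a)(Z^\top\widehat b)\big\}.\tag{3}$$

The term in braces estimates $(a^*-\widehat a)^\top S\Delta$, the bias caused by estimating the projection.

If $s_1\ge s$, take $\psi=\psi_\eta$, compute $m=J_s(e_1;\psi'(r))$ on $I_2$, and set $\widehat\beta_1=\beta_1^{init}+\mathbb P_{B_0}(Z^\top m)\psi(r)$.

### 2.2. Theoretical results

Fix $p\in(0,2]$ and $M\ge5$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $M$ and $p$. All results hold for sufficiently large $n$ and $d$, uniformly over the class $\mathcal P$ of laws satisfying the following conditions.

**(C1)** The eigenvalues of $S$ lie in $[1/M,M]$, and $E\exp\{(Z^\top v)^2/M\}\le2$ for every unit vector $v$.

**(C2)** Given $X$, the error $\epsilon$ is symmetric about zero, and $E(|\epsilon|^p\mid X)\le1$.

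**(C3)** We have $1+\|\beta^*\|_0\le s$ and $\|a^*\|_0\le s_1$, where $4\le s,s_1\le d+1$. Moreover, $\eta\le c_0$ for a sufficiently small constant $c_0=c_0(M,p)\le 1$.

Condition (C1) corresponds to the design conditions of Han et al. (2022). With $p=1$, (C2) is a conditional form of their symmetry and moment assumptions. No error density is required. The last part of (C3) asks only that $\theta^*$ can be estimated with small Euclidean error. Taking $s_1=d+1$ leaves the projection unrestricted.

The first proposition records the usual rates for the initial estimators.

**Proposition 1.** *Under (C1)–(C3), with probability tending to one,*

$$\|\Delta\|_2+s^{-1/2}\|\Delta\|_1\le C\eta,\tag{4}$$

*and, if $s_1<s$, $\|\widehat a-a^*\|_2+s_1^{-1/2}\|\widehat a-a^*\|_1\le C\eta_*$.*

The next result explains the function $\rho$. It is the accuracy with which a linear functional can be estimated when the failure probability is of order $\exp(-n\zeta^2)$.

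**Proposition 2.** *Assume (C1)–(C3), and condition on a realization of $I_1$ satisfying (4). For every fixed $v$, $\zeta\in[n^{-1/2},\eta]$ and $\nu\ge1$,*

$$|T_\zeta(v)-v^\top S\Delta|\le C\nu\|v\|_2\,\rho(\zeta)$$

*with probability at least $1-2\exp(-\nu n\zeta^2)-3d^{-5s}$.*

**Theorem 1.** *Assume (C1)–(C3). For every $\xi\in(0,1)$ there is a constant $C_\xi=C(M,p,\xi)$ such that*

$$P(|\widehat\beta_1-\beta_1^*|\le C_\xi R)\ge1-\xi.$$

*If $a^*$ is known, then $\beta_1^{init}-T_{n^{-1/2}}(a^*)$ satisfies the same bound with $\rho(n^{-1/2})$ in place of $R$.*

**Corollary 1.** *Under (C1)–(C3), the interval $[\widehat\beta_1\pm C_\xi R]$ has coverage at least $1-\xi$ throughout $\mathcal P$.*

**Remark 1.** The constraint (2) involves exponentially many directions. If the term in braces in (3) is omitted, only polynomial-size convex programs remain. The proof then gives the error bound $C_\xi\{\rho(n^{-1/2})+\eta\eta_*\}$.

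## 3. Lower bounds

### 3.1. Least favorable error distributions

Let $A$ and $U$ be independent standard normal variables, and consider

$$Y=bA+\delta U+\epsilon.$$

Later, $U$ will be a sparse combination of covariates that is too weak to be located. We let $U$ move probability between the center and the tails of $\epsilon$, keeping $\epsilon$ symmetric. After averaging over $U$, the central part of the law of $Y$ will not shift with $A$ at all.

Fix $\zeta\in[n^{-1/2},\eta]$ and a small $\kappa\in(0,1/4]$. Put $\tau=\tau(\zeta)$, $\delta=\kappa\eta$ and $b=\kappa^2\rho(\zeta)$. Let $g$ be the density

$$g(y)\propto e^{-|y|}+\tau^{-p/2}(1+|y|)^{-1-p/2}e^{-|y|/\tau}.$$

Let $\mathcal X=[-\tau^{p/2},\tau^{p/2}]$ if $\tau>1$, and $\mathcal X=\emptyset$ otherwise. For $x\in\mathcal X$, define

$$\bar x=\max(1,|x|),\qquad \tau_x=\tau\bar x^{-2/p}\in[1,\tau],\qquad \Lambda_x(y)=\tau_x^{-1}(1-|y|/\tau_x)_+.$$

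Let $K_x$ be the law of $bxV+\delta\Xi$, where $V$ and $\Xi$ are independent, $V$ is uniform on $[-1,1]$, and $\Xi$ has the logistic density $(\pi/4)\operatorname{sech}^2(\pi y/2)$. The density of $\epsilon$ given $(A,U)=(x,u)$ is

$$f(y\mid x,u)=\frac{g(y-bx)+g(y+bx)}2+\sqrt e\,\frac{bx}{\delta}\,\sin u\ \{(\Lambda_x-g)*K_x\}(y)\tag{5}$$

for $x\in\mathcal X$, and $f(y\mid x,u)=g(y)$ otherwise. The conditional and marginal densities of $Y$ are

$$G(y\mid x,u)=f(y-bx-\delta u\mid x,u),\qquad G(y\mid x)=EG(y\mid x,U),\qquad \bar G(y)=EG(y\mid A).$$

Write $\chi^2(x,u)$ and $\chi^2(x)$ for the chi-square divergences of $G(\cdot\mid x,u)$ and $G(\cdot\mid x)$ from $\bar G$.

### 3.2. Theoretical results

**Proposition 3.** *Let $\eta\le1$, and let $\kappa$ be sufficiently small, depending on $p$. Then $f(\cdot\mid x,u)$ is a symmetric density between $g/2$ and $3g/2$, and $\bar G$ is symmetric. Both have $p$th absolute moment at most $C$. Moreover,*

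$$\chi^2(x)\le C\kappa^2\zeta^2e^{C|x|},\qquad \chi^2(x,u)\le C\kappa^2\eta^2e^{C(|x|+|u|)}.$$

Thus a coefficient of size $\rho(\zeta)$ is no more visible than an ordinary coefficient of size $\zeta$. We use this twice: once to conceal the coefficient of $X_1$, and once to conceal that of a confounder. The following condition, also imposed by Cai and Guo (2017), ensures that there are many possible supports.

**(C4)** $s\le d^{1/2-\iota}$ for a fixed $\iota\in(0,1/2)$.

Let $\mathcal P_I$ be the subclass of $\mathcal P$ with $X\sim N(0,I_d)$.

**Theorem 2.** *Assume (C3) and (C4), and let $\xi\in(0,1/2)$. There is $c=c(p,\iota,\xi)>0$ with the following properties.*

*(a) Every estimator $\widetilde\beta_1$ satisfies $\sup_{P\in\mathcal P}P(|\widetilde\beta_1-\beta_1^*|\ge cR)\ge1/3$.*

*(b) There is a law in $\mathcal P_I$, with $\theta^*=0$ and $\epsilon$ independent of $X$, under which every interval with coverage $1-\xi$ over $\mathcal P$ has expected length at least $cR$.*

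*Both statements remain true with $\mathcal P_I$ in place of $\mathcal P$ and $\rho(n^{-1/2})$ in place of $R$.*

**Corollary 2.** *Under (C3) and (C4), for fixed $\xi\in(0,1/2)$, the minimax expected length of a level $1-\xi$ interval is of order $R$ over $\mathcal P$. Over $\mathcal P_I$ it is of order $\rho(n^{-1/2})$.*

Table 1 displays the result under a first moment. Part (b) of Theorem 2 shows that a uniformly valid interval must have this length even at a homoscedastic law with no signal.

**Table 1.** The two terms of $R$ for $p=1$, with $k=s\log d$ and $k_*=\min(s,s_1)\log d$. The last column gives exponents $(\alpha,\alpha_*)$ for which the entry dominates $R$ when $k=n^\alpha$ and $k_*=n^{\alpha_*}$.

| Term | Range | Value | Example |
|---|---|---|---|
| $\rho(n^{-1/2})$ | $k\le n^{1/2}$ | $n^{-1/2}$ | (0.4, 0.1) |
| | $n^{1/2}\le k\le n^{3/4}$ | $k^{1/2}n^{-3/4}$ | (0.6, 0.1) |
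| | $k\ge n^{3/4}$ | $k^{1/6}n^{-1/2}$ | (0.9, 0.1) |
| $\eta_*\rho(\eta_*)$ | $k_*\ge k^2/n$ | $k_*/n$ | (0.95, 0.92) |
| | $k^4/n^3\le k_*\le k^2/n$ | $k_*^{3/4}k^{1/2}n^{-5/4}$ | (0.95, 0.85) |
| | $k_*\le k^4/n^3$ | $k_*^{5/6}k^{1/6}n^{-1}$ | (0.95, 0.7) |

**Remark 2.** Since $\rho(\zeta)/\zeta$ is nonincreasing, $\eta_*\rho(\eta_*)\le(k_*/\sqrt n)\rho(n^{-1/2})$. Estimating the projection therefore costs nothing in rate when $k_*=O(\sqrt n)$. For $p<2$, we have $R=O(n^{-1/2})$ exactly when $s\log d=O(\sqrt n)$, whatever the value of $s_1$.

**Remark 3.** The new regimes need both infinite variance and dependence on the covariates. They disappear for $p=2$. Now suppose instead that $X\sim N(0,I_d)$ and that $\epsilon$ is independent of $X$. With $\psi=\psi_\eta$, Stein's identity gives $E\{X_1\psi(r)+\Delta_1\psi'(r)\}=0$. Hence

$$\beta_1^{init}+\mathbb P_{I_2}X_1\psi(r)\big/\mathbb P_{I_2}\psi'(r)$$

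has error $O_P(n^{-1/2})$ throughout (C3). This is essentially the estimator of Han et al. (2022), and the mechanism is the one used by Bellec et al. (2022).

## 4. Concluding remarks

Under (C1)–(C4), the single function $\rho$ determines the cost of heavy-tailed heteroscedasticity for both known and estimated projections. The Huber threshold used to attain it depends on sparsity. It diverges when $s\log d/\sqrt n\to\infty$, although the errors are symmetric.

The results concern rates. The constants are not calibrated for practice, and no numerical study is reported. We do not know whether (1) can be attained in polynomial time in every regime. The range $s>d^{1/2-\iota}$, where only the upper bound is proved, also remains open. So does the case in which the moment bound holds only on average over $X$.

## Appendix. Proofs

### A.1. Preliminaries

For $\tau=\tau(\zeta)$, the definition gives

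$$\zeta\le\rho(\zeta)\le\eta,\qquad \tau^{p/2}\zeta\le1,\qquad \min(\eta\tau^{-p},\eta^2\tau^{-p/2})\le\rho(\zeta),\tag{A.1}$$

with equality in the last bound if $\tau>1$. Indeed, $\eta^2\tau^{-p/2}\le\zeta\tau^{1-p/2}$ exactly when $\tau\ge\eta^2/\zeta$. Likewise, $\eta\tau^{-p}\le\zeta\tau^{1-p/2}$ exactly when $\tau\ge(\eta/\zeta)^{2/(2+p)}$.

We also have

$$\|x\|_{(q)}\le2\max_{v\in\mathcal N_q}|v^\top x|,\qquad |x^\top v|\le\|x\|_{(q)}\big(\|v\|_2+q^{-1/2}\|v\|_1\big).\tag{A.2}$$

The second inequality follows by cutting the ordered entries of $v$ into groups of size $q$.

If $\|\widehat h-h\|_{(q)}\le\lambda$, then $h$ is feasible in the definition of $u=\Pi_q(\widehat h;\lambda)$. Consequently,

$$\|u\|_2\le\|h\|_2,\qquad \|u-h\|_{(q)}\le2\min(\lambda,\|h\|_2).\tag{A.3}$$

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $E|V|^j\le j!\,\sigma^2B^{j-2}$ for all $j\ge2$, then the average of $N$ copies of $V$ is within $2\sigma\sqrt{t/N}+Bt/N$ of its mean, with probability at least $1-2e^{-t}$.

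Suppose that $0\le\omega\le1$ and $E(\omega\mid X)\le2w\{1+(Z^\top\Delta)^2\}$, where $\|\Delta\|_2\le1$. For unit vectors $x,y$, (C1) and the Cauchy–Schwarz inequality give $E|\omega(Z^\top x)(Z^\top y)|^j\le j!\,wC^j$. Hence, for fixed $x,y$ and $|I|=N$, with probability at least $1-2e^{-t}$,

$$|(\mathbb P_I-E)\,\omega(Z^\top x)(Z^\top y)|\le C\|x\|_2\|y\|_2\big(\sqrt{wt/N}+t/N\big).\tag{A.4}$$

The choice $w=1$ covers every weight in $[0,1]$.

### A.2. Proof of Proposition 1

Put $t_0=2^{1/p}$, so that $P(|\epsilon|\le t_0\mid X)\ge1/2$. Define

$$F_v=1\{|\epsilon|\le t_0\}\min\{(Z^\top v)^2,1\},\qquad \mathcal V=\{v:\|v\|_2=1,\ \|v\|_1\le4\sqrt s\}.$$

By (C1) and the Paley–Zygmund inequality, $EF_v\ge c$ on $\mathcal V$. Symmetrization and contraction give $E\sup_{\mathcal V}|(\mathbb P_{I_1}-E)F_v|\le C\eta$. For small $c_0$, the bounded differences inequality then yields

$$\inf_{v\in\mathcal V}\mathbb P_{I_1}F_v\ge c/2\tag{A.5}$$

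with probability tending to one.

By symmetry, the coordinates of $Zl'(\epsilon)$ are centered, and they are sub-Gaussian. Thus $\|\mathbb P_{I_1}Zl'(\epsilon)\|_\infty\le\lambda_0/2$ with probability tending to one. Let $\mathcal S$ consist of the intercept and the support of $\beta^*$. Optimality of $\theta^{init}$ gives

$$0\le\mathcal B:=\mathbb P_{I_1}\{l'(\epsilon)-l'(\epsilon-Z^\top\Delta)\}Z^\top\Delta\le\tfrac12\lambda_0\big(3\|\Delta_{\mathcal S}\|_1-\|\Delta_{\mathcal S^c}\|_1\big).$$

With $t=\|\Delta\|_2$, this implies $\|\Delta\|_1\le4\sqrt s\,t$ and $\mathcal B\le C\eta t$.

Each summand of $\mathcal B$ is at least $1\{|\epsilon|\le t_0\}|Z^\top\Delta|\min(|Z^\top\Delta|,1)$. If $t>0$, it follows that $\mathcal B\ge t\min(t,1)\,\mathbb P_{I_1}F_{\Delta/t}$. By (A.5), $\min(t,1)\le C\eta<1$, which proves (4).

Suppose that $s_1<s$. By (A.4), $a^*$ is feasible in Step 1 with probability tending to one. Then $v=\widehat a-a^*$ satisfies $\|v\|_1\le2\sqrt{s_1}\|v\|_2$. By (A.5),

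$$(c/2)\|v\|_2^2\le\mathbb P_{I_1}(Z^\top v)^2\le2\lambda_0\|v\|_1\le C\eta_*\|v\|_2.$$

This proves the second claim. ∎

### A.3. Proof of Proposition 2

We first collect properties of the score. Put $\tau=\tau(\zeta)$, $w=\tau^{-p}$ and $D_X(z)=E\{\psi'(\epsilon+z)\mid X\}$. Markov's inequality gives

$$D_X(0)\ge1/2,\qquad P(|\epsilon+z|>\bar\tau\mid X)\le2w(1+z^2).$$

Both $1-\psi'(x)$ and $|\psi''(x)|$ are at most $1\{|x|>\bar\tau\}$, the latter almost everywhere. Hence $1-D_X(z)$ and $|D_X'(z)|$ are at most $2w(1+z^2)$. By symmetry, $E\{\psi(\epsilon+z)\mid X\}=\int_0^zD_X$, so

$$|E\{\psi(\epsilon+z)\mid X\}-zD_X(z)|\le2wz^2(1+z^2).$$

Take $z=-Z^\top\Delta$ and use (C1) and (4). For small $c_0$, the eigenvalues of $H$ lie in $[1/(4M),M]$. Moreover, for fixed $v$ and $m$,

$$\|(S-H)v\|_2\le Cw\|v\|_2,\qquad |E(Z^\top m)\psi(r)+m^\top H\Delta|\le Cw\eta^2\|m\|_2.\tag{A.6}$$

Since $|\psi(x)|\le\min(|x|,2\bar\tau)$, we also have $E\{\psi^2(r)\mid X\}\le C\tau^{2-p}\{1+(Z^\top\Delta)^2\}$. Bernstein's inequality therefore gives, with probability at least $1-2e^{-t}$,

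$$|(\mathbb P_{B_0}-E)(Z^\top m)\psi(r)|\le C\|m\|_2\big(\tau^{1-p/2}\sqrt{t/n}+\tau t/n\big).\tag{A.7}$$

**Lemma A.1.** *Let $1\le q\le s$, $\omega\in\{1,\psi'(r)\}$ and $H_\omega=E(\omega ZZ^\top)$. For fixed $u$, with probability at least $1-d^{-5q}$, the vector $J=J_q(u;\omega)$ satisfies*

$$\|J\|_2\le C\|u\|_2,\qquad \|H_\omega J-u\|_{(q)}\le C\eta_q\|u\|_2.$$

*Proof.* The matrix $I-H_\omega/M$ has operator norm at most $\vartheta=1-1/(4M^2)$. Put $h_\ell=(I-H_\omega/M)u_{\ell-1}$, and let $\widehat h_\ell$ be the first argument of $\Pi_q$ in Step 2.

The block $B_\ell$ is independent of $u_{\ell-1}$ and has at least $n/(80\ell^2)$ elements. Apply (A.4) with $w=1$ and $t=8\ell q\log d$ to every $x\in\mathcal N_q$. By (A.2), for large $K_1$,

$$\|\widehat h_\ell-h_\ell\|_{(q)}\le K_1\ell^3\eta_q\|u_{\ell-1}\|_2\qquad(2\le\ell\le L),$$

except with probability $\sum_{\ell\ge2}2d^{3q-8\ell q}\le d^{-5q}$.

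On this event, (A.3) gives $\|u_\ell\|_2\le\vartheta^{\ell-1}\|u\|_2$, which bounds $\|J\|_2$. It also gives $\|u_\ell-h_\ell\|_{(q)}\le2K_1\ell^3\vartheta^{\ell-2}\eta_q\|u\|_2$. Finally,

$$H_\omega J=\sum_{\ell=1}^L(u_\ell-h_{\ell+1})=u+\sum_{\ell=2}^L(u_\ell-h_\ell)-h_{L+1}.$$

Since $\sum_\ell\ell^3\vartheta^\ell<\infty$ and $\vartheta^L\le n^{-1/2}\le\eta_q$ for large $n$, the lemma follows. ∎

To prove the proposition, assume by homogeneity that $\|v\|_2=1$, and put $h=(S-H)v$. Apply (A.4) with weight $1-\psi'(r)$ and $t=8s\log d$ to every $x\in\mathcal N_s$. Except with probability $2d^{-5s}$, the first argument of $\Pi_s$ in Step 3 is within $K_1\eta(\sqrt w+\eta)$ of $h$ in the norm $\|\cdot\|_{(s)}$. By (A.3) and (A.6),

$$\|u\|_2\le Cw,\qquad \|u-h\|_{(s)}\le C\min\{w,\eta(\sqrt w+\eta)\}\le C\min(w,\eta\sqrt w).$$

The last inequality follows by treating $w\ge\eta^2$ and $w<\eta^2$ separately.

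Now $Hm-Sv=(u-h)+\{HJ_s(u;\psi'(r))-u\}$. Lemma A.1 thus gives $\|m\|_2\le C$ and $\|Hm-Sv\|_{(s)}\le C\min(w,\eta\sqrt w)$. Combining this with (4), (A.2), (A.6) and (A.1),

$$|-E(Z^\top m)\psi(r)-v^\top S\Delta|\le C\min(\eta w,\eta^2\sqrt w)\le C\rho(\zeta).$$

The block $B_0$ is independent of $m$. Take $t=\nu n\zeta^2$ in (A.7). Since $\tau\zeta^2=\tau^{p/2}\zeta\,\rho(\zeta)\le\rho(\zeta)$, the sampling error is at most $C\nu\rho(\zeta)$. ∎

### A.4. Proof of Theorem 1

Work on the event in Proposition 1, and recall that $\Delta_1=a^{*\top}S\Delta$. If $a^*$ is known, apply Proposition 2 with $v=a^*$, $\zeta=n^{-1/2}$ and a large constant $\nu$. This proves the last assertion.

Suppose that $s_1\ge s$. Then $\eta_*\rho(\eta_*)=\eta^2$ and $\tau(\eta)=1$. Lemma A.1, (4) and (A.2) give $\|m\|_2\le C$ and $|(Hm-e_1)^\top\Delta|\le C\eta^2$. By (A.6) and (A.7), the error is at most $C_\xi(n^{-1/2}+\eta^2)\le C_\xi R$ with the required probability.

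Suppose that $s_1<s$. Apply Proposition 2 with $\zeta=\eta_*$ and $\nu=4$ to every $v\in\mathcal N_{s_1}$. For large $K_2$, the vector $S\Delta$ satisfies (2), except with probability $2d^{-s_1}+3d^{-2s}$. On this event, (A.2) gives

$$\|\widehat u\|_2\le\|S\Delta\|_2\le C\eta,\qquad \|\widehat u-S\Delta\|_{(s_1)}\le4K_2\rho(\eta_*).$$

By Lemma A.1, with probability tending to one, $\|\widehat b\|_2\le C\eta$ and $\|S\widehat b-\widehat u\|_{(s_1)}\le C\eta_*\eta$.

Put $v_0=a^*-\widehat a$. Since $e_1^\top\widehat b-\widehat a^\top S\widehat b=v_0^\top S\widehat b$, equation (3) gives

$$\widehat\beta_1-\beta_1^*=\{\widehat a^\top S\Delta-T_{n^{-1/2}}(\widehat a)\}+v_0^\top(S\Delta-\widehat u)+v_0^\top(\widehat u-S\widehat b)+(\mathbb P_{I_5}-E)(Z^\top\widehat a)(Z^\top\widehat b).$$

By Proposition 2, the first term is at most $C_\xi\rho(n^{-1/2})$ in absolute value, except with probability $\xi/3$. By (A.2) and Proposition 1, the second and third are at most $C\eta_*\rho(\eta_*)$ and $C\eta_*^2\eta\le C\eta_*\rho(\eta_*)$. By Chebyshev's inequality, the fourth is at most $C_\xi n^{-1/2}$, except with probability $\xi/3$. This proves the theorem, and Corollary 1 follows. Remark 1 follows from $|v_0^\top S\Delta|\le C\eta_*\eta$. ∎

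### A.5. Proof of Proposition 3

In this proof, constants depend only on $p$. The normalizing constant of $g$ lies in $[2,2+4/p]$, the function $\log g$ is 3-Lipschitz, and $\int|y|^pg\le C$. Write $\|h\|_g^2=\int h^2/g$. Then

$$\|h(\cdot-z)\|_g\le e^{3|z|/2}\|h\|_g,\qquad |g(y-z)-g(y)|\le3|z|e^{3|z|}g(y).\tag{A.8}$$

*Validity of the density.* Let $x\in\mathcal X$. Then $\tau>1$, so (A.1) gives

$$b/\delta=\kappa\min(\tau^{-p},\eta\tau^{-p/2}),\qquad |bx|\le1.$$

For $|y|\le\tau_x+2$,

$$g(y)\ge c\,\tau^{-p/2}\tau_x^{-1-p/2}=c\,\bar x\,\tau^{-p}/\tau_x.\tag{A.9}$$

Thus $\Lambda_x\le\Gamma_xg$, where $\Gamma_x=C\tau^p/\bar x\ge1$.

Since $3\delta\le1$ and $Ee^{|\Xi|}<\infty$, we have $g*K_x\le Cg$ and $\Lambda_x*K_x\le C\Gamma_xg$. The latter implies $\|\Lambda_x*K_x\|_g^2\le C\Gamma_x$. Substituting in (5) and using (A.8),

$$|f/g-1|\le C\frac{|bx|}\delta\Gamma_x\le C\kappa,\qquad \|f-g\|_g^2\le C\frac{b^2x^2}{\delta^2}\Gamma_x\le C\kappa^2\eta^2|x|.\tag{A.10}$$

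The function $f$ is even in $y$ and integrates to one. For small $\kappa$, it is therefore a symmetric density between $g/2$ and $3g/2$.

Since $f(y\mid x,u)=f(y\mid-x,-u)$, the density $\bar G$ is symmetric. The moment bounds follow from $f\le3g/2$. Also,

$$\bar G(y)\ge\tfrac12Eg(y-bA-\delta U)\ge cg(y).\tag{A.11}$$

*Cancellation.* A hat denotes a Fourier transform in this paragraph. The characteristic function of $\Xi$ is $t/\sinh t$. Hence, for $x\in\mathcal X$,

$$\widehat f(t\mid x,u)=\widehat g(t)\cos(tbx)+\sqrt e\,\sin u\,\{\widehat\Lambda_x(t)-\widehat g(t)\}\frac{\sin(tbx)}{\sinh(t\delta)}.$$

We also have $E(e^{it\delta U}\sin U)=ie^{-1/2}e^{-t^2\delta^2/2}\sinh(t\delta)$. The characteristic function of $G(\cdot\mid x)$ is therefore

$$e^{itbx-t^2\delta^2/2}\big\{\widehat g\cos(tbx)+i(\widehat\Lambda_x-\widehat g)\sin(tbx)\big\}=e^{-t^2\delta^2/2}\big\{\widehat g+\tfrac12(e^{2itbx}-1)\widehat\Lambda_x\big\}.$$

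Let $\varphi_\delta$ be the $N(0,\delta^2)$ density. We have shown that $G(\cdot\mid x)=(g+E_x)*\varphi_\delta$, where

$$E_x=\begin{cases}\tfrac12\{\Lambda_x(\cdot-2bx)-\Lambda_x\},&x\in\mathcal X,\\ g(\cdot-bx)-g,&x\notin\mathcal X.\end{cases}$$

*Divergences.* For $x\in\mathcal X$, the function $E_x$ is bounded by $|bx|/\tau_x^2$ and is supported on $|y|\le\tau_x+2$. By (A.9),

$$\|E_x\|_g^2\le Cb^2\bar x\,\tau^p\tau_x^{-2}=Cb^2\tau^{p-2}\bar x^{1+4/p}.$$

For $x\notin\mathcal X$, (A.8) gives $\|E_x\|_g^2\le9b^2x^2e^{2|x|}$. In this case either $\tau=1$, or $|x|>\tau^{p/2}$ and hence $1\le\tau^{p-2}|x|^{4/p-2}$.

Since $b^2\tau^{p-2}=\kappa^4\zeta^2$, all cases give $\|E_x\|_g^2\le C\kappa^4\zeta^2e^{C|x|}$. By (A.8) and Minkowski's inequality, the same bound holds for $\|G(\cdot\mid x)-g*\varphi_\delta\|_g^2$. Similarly, (A.8), (A.10) and $b\le\delta$ give

$$\|G(\cdot\mid x,u)-g\|_g^2\le C\kappa^2\eta^2e^{C(|x|+|u|)}.$$

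Averaging over $(A,U)$ gives $\|\bar G-g*\varphi_\delta\|_g^2\le C\kappa^4\zeta^2$ and $\|\bar G-g\|_g^2\le C\kappa^2\eta^2$. The triangle inequality and (A.11) complete the proof. ∎

### A.6. Proof of Theorem 2

Take two disjoint blocks $W_1,W_2$ of $d'=\lfloor(d-1)/2\rfloor$ covariates each, excluding $X_1$. Put $j_1=\lfloor\min(s,s_1)/4\rfloor$ and $j_2=\lfloor s/4\rfloor$. For $i=1,2$, let $v_i$ equal $j_i^{-1/2}$ on a uniformly chosen set of $j_i$ coordinates and zero elsewhere. The two sets are chosen independently. Put $U_1=v_1^\top W_1$ and $U=v_2^\top W_2$.

Under the null law $P_0$, $X\sim N(0,I_d)$, and $Y$ is independent of $X$ with density $\bar G$. Thus $\theta^*=0$. Under each alternative below, $Y$ has conditional density $G(\cdot\mid A,U)$ given $X$, for a linear function $A$ of $X$. Write $\mathcal L$ for the one-observation likelihood ratio relative to $P_0$.

*First family.* Take $\zeta=n^{-1/2}$, $X\sim N(0,I_d)$ and $A=X_1$. Then $\beta_1^*=\kappa^2\rho(n^{-1/2})$. By Proposition 3,

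$$E_0\{E_0(\mathcal L\mid X_1,Y)\}^2\le1+C\kappa^2/n,\qquad E_0\mathcal L^2\le1+C\kappa^2\eta^2.\tag{A.12}$$

*Second family.* Take $\zeta=\eta_*$ and $\gamma=\kappa\eta_*\le1/4$. Let $X_2,\dots,X_d,V_0$ be independent standard normal variables, and set

$$X_1=\gamma U_1+\sqrt{1-\gamma^2}\,V_0,\qquad A=\frac{U_1-\gamma X_1}{\sqrt{1-\gamma^2}}.$$

Then $X_1,A,U$ are independent standard normal variables, and

$$\beta_1^*=-\frac{b\gamma}{\sqrt{1-\gamma^2}},\qquad |\beta_1^*|\ge\kappa^3\eta_*\rho(\eta_*).$$

The pair $(X_1,Y)$ has the same law as under $P_0$, so $E_0(\mathcal L\mid X_1,Y)=1$.

We have $\mathcal L=Q(X_1,U_1)\,G(Y\mid A,U)/\bar G(Y)$, where $Q$ is the density ratio of standard bivariate normal laws with correlations $\gamma$ and $0$. A Gaussian integral gives $E_0Q^2=(1-\gamma^2)^{-1}$ and, since $\gamma\le1/4$, $E_0Q^4\le C$. Under $P_0$, $A$ is centered normal with variance at most 2. Proposition 3 and the Cauchy–Schwarz inequality now give

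$$\begin{aligned}E_0\{E_0(\mathcal L\mid X_1,U_1,Y)\}^2&=E_0Q^2\{1+\chi^2(A)\}\le1+C\kappa^2\eta_*^2,\\ E_0\mathcal L^2&=E_0Q^2\{1+\chi^2(A,U)\}\le1+C\kappa^2\eta^2.\end{aligned}\tag{A.13}$$

*Membership in the class.* In both families, $1+\|\beta^*\|_0\le2+j_1+j_2\le s$ and $\|a^*\|_0\le1+j_1\le s_1$. The designs are Gaussian with eigenvalues in $[3/4,5/4]$, so (C1) holds. By Proposition 3, (C2) holds after dividing $Y$ by a constant depending only on $p$. This changes $\beta_1^*$ by a constant factor and leaves the likelihood ratios unchanged. The null law and the first family lie in $\mathcal P_I$.

*Mixing over supports.* Under $P_0$, the variables $U_1$ and $U$ are standard normal and independent of each other and of $(X_1,Y)$. Expand

$$\mathcal L=\sum_{i,j\ge0}\mathcal L_{ij}(X_1,Y)\,\mathsf H_i(U_1)\mathsf H_j(U)$$

in orthonormal Hermite polynomials. Let $\widetilde{\mathcal L}$ correspond to an independent draw $(\widetilde v_1,\widetilde v_2)$, and put $\varrho_i=v_i^\top\widetilde v_i\in[0,1]$. Then

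$$E_0\mathcal L\widetilde{\mathcal L}=\sum_{i,j}\varrho_1^i\varrho_2^j\,E_0\mathcal L_{ij}^2\le1+C\kappa^2\big(n^{-1}+\eta_*^2\varrho_1+\eta^2\varrho_2\big).$$

Here we bounded separately the term $(0,0)$, the terms $(i,0)$ with $i\ge1$, and the terms with $j\ge1$, using (A.12) or (A.13). The middle group vanishes for the first family.

Let $\bar P$ be the mixture of the $n$-fold product laws, and let $O_i=j_i\varrho_i$ be the overlap of the two supports. Since $j_1\ge\min(s,s_1)/8$ and $j_2\ge s/8$,

$$1+\chi^2(\bar P,P_0^n)\le e^{C\kappa^2}\prod_{i=1}^2E\exp(8C\kappa^2O_i\log d).$$

Each $O_i$ is hypergeometric. Comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) gives $Ee^{tO_i}\le\exp(j_i^2e^t/d')$. If $8C\kappa^2\le\iota$, then by (C4) each factor in the product is at most $\exp(3d^{-\iota})$. For small $\kappa$ and large $d$, we conclude that

$$\operatorname{TV}(\bar P,P_0^n)\le\min\{1/3,(1-2\xi)/2\}.$$

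*Conclusion.* Within each family, $\beta_1^*$ takes a single value $b_0$. Choose the family with the larger $|b_0|$, so that $|b_0|\ge cR$. Any estimator has error at least $|b_0|/2$ with probability at least $(1-\operatorname{TV})/2\ge1/3$, under either $P_0^n$ or $\bar P$. This proves (a).

An interval with coverage $1-\xi$ contains both $0$ and $b_0$ with $P_0^n$-probability at least $1-2\xi-\operatorname{TV}\ge(1-2\xi)/2$. This proves (b). The first family alone gives the statements for $\mathcal P_I$. Combining Theorems 1 and 2 gives Corollary 2. ∎
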